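# A Nearly Tight Memory–Regret Tradeoff for Online Submodular Maximization over Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of online submodular maximization over a matroid of rank $k$ grows only logarithmically with the size $n$ of the ground set. The algorithms that achieve this, however, keep statistics on all $n$ elements. We ask what a player can achieve if it carries only $M$ bits from one round to the next. For an oblivious adversary, we answer this up to logarithmic factors.

- For monotone functions, any matroid, any constant $\varepsilon>0$ and $k\operatorname{polylog}(nT)\le M\le n$, we give an efficient algorithm with $(1-c/e-\varepsilon)$-regret $\tilde O(kn/M)$. Here $c$ is the curvature of the sum of the functions. Thus roughly the memory needed to write down one solution suffices.
- For every constant $\alpha>0$, the $\alpha$-regret is $\Omega(\min\{T,kn/M\})$, even under a cardinality constraint and with unlimited computation. For nonmonotone unconstrained functions, beating the ratio $1/4$ by a constant requires $\Omega(n)$ bits.

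The algorithm has two ingredients. One is a reduction from an arbitrary matroid to ordinary experts problems, in which no learner influences its own rewards. The other is a first-order guarantee for experts in polylogarithmic memory.

## 1 Introduction

A function $f:2^V\to\mathbb R$ is *submodular* if the marginal gain $f(X\cup\{i\})-f(X)$ does not increase as $X\subseteq V\setminus\{i\}$ grows. In *online submodular maximization*, a player chooses a feasible set $S_t\in\mathcal C\subseteq 2^V$ in each round $t=1,\dots,T$. It then receives a value oracle for a submodular function $f_t:2^V\to[0,1]$ and earns $f_t(S_t)$. Its $\alpha$-regret is

$$\operatorname{Reg}_\alpha(T):=\alpha\max_{S^*\in\mathcal C}\sum_{t=1}^T f_t(S^*)-\sum_{t=1}^T f_t(S_t).$$

For monotone functions and a matroid of rank $k$ on $n$ elements, Harvey, Liaw and Soma [9] obtain $(1-c/e-\varepsilon)$-regret $O(\sqrt{kT\ln(n/k)})$. This bound remains useful when $n$ is enormous. Their algorithm, on the other hand, runs many copies of dual averaging, each storing a vector in $\mathbb R^n$.

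We study whether this storage is necessary. A player has *memory $M$* if it carries at most $M$ bits between rounds and can query $f_t$ only during round $t$. The adversary is *oblivious*: it knows the algorithm but fixes $f_1,\dots,f_T$ in advance.

**Table 1:** Regret for monotone functions with memory $M$, where $k\operatorname{polylog}(nT)\le M\le n$. The parameter $\varepsilon$ is constant, and $\tilde O$ hides powers of $\log(nT)$.

| setting | from known results | **this paper** |
|---|---|---|
| matroid | $\tilde O(n^{O(k)}\sqrt T)$ at $\alpha=1$, by [16] with one expert per base | $\tilde O(kn/M)$ at $\alpha=1-c/e-\varepsilon$ (Theorem 3.1) |
| cardinality | $\tilde O(k\sqrt{knT/M})$ at $\alpha=1-1/e$, by combining [16] and [21] | as above |
| lower bound | $\tilde\Omega(\min\{T,\sqrt{nT/M}\})$ for $k=1$, $\alpha=1$ [20] | $\Omega(\min\{T,kn/M\})$ for every constant $\alpha$ (Theorem 5.1) |

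### 1.1 Our contribution

- **Upper bound.** For every matroid, $k\operatorname{polylog}(nT)$ bits suffice for $(1-c/e-\varepsilon)$-regret $\tilde O(n)$, and the regret falls in inverse proportion to the memory. We know of no earlier algorithm for general matroids with memory sublinear in $n$ and regret $\operatorname{poly}(n)\cdot o(T)$. Since $\min\{T,kn/M\}\le\sqrt{knT/M}$, the case $M=n$ recovers the bound of [9] up to logarithms. The algorithm needs no projections.
- **Lower bounds.** The tradeoff is optimal up to logarithms once $n/k$ exceeds a constant. With $o(k\ln(n/k))$ bits, the regret is linear at every constant ratio. In the nonmonotone problem of [9], no comparable saving is possible.

We do not optimize the powers of $\log(nT)$ and $1/\varepsilon$, and we do not treat adaptive adversaries.

### 1.2 Technical overview

Experts algorithms with polylogarithmic memory need rewards that do not depend on their own random choices. This suggests a chain of learners, each proposing one element and seeing only the proposals before it. Two difficulties arise.

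**The matroid.** Whether an element can be added depends on the earlier proposals, and these vary from round to round. A good element may be infeasible in exactly the rounds where it is valuable. We therefore fill several independent sets at once and place each proposal in the first set that can take it. The proposal is charged a price exponential in the index of that set. A rank argument shows that the prices actually paid cover the prices that any fixed independent set would have faced.

**Adding up the errors.** The chain has at least $k$ learners, and a typical one earns little. As in [9], we need first-order guarantees, whose error scales with the rewards and not with $T$. Because the chain can be lengthened, each learner only has to collect a $1/\operatorname{polylog}$ fraction of the best expert's reward. Our learner samples experts and drops a successful one only when a *younger* sample has earned comparably. Then either the best expert survives when sampled, or the samples that displace it pay for the loss.

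### 1.3 Related work

Streeter and Golovin [21] introduced the chain of experts algorithms for a cardinality constraint. Algorithms for general matroids [8, 9, 15, 19] use online linear or convex optimization in dimension $n$. Our treatment of curvature follows [6, 9, 22]. For one fixed function, multi-pass streaming attains $1-1/e-\varepsilon$ in memory nearly linear in $k$ [7]. In that model the objective can be queried at any time, whereas here each $f_t$ disappears after its round.

Memory bounds for experts were introduced by Srinivas, Woodruff, Xu and Zhou [20]. Peng and Zhang [17] achieved sublinear memory against an oblivious adversary. Peng and Rubinstein [16] obtained the nearly optimal regret $\tilde O(\sqrt{nT/M})$ and showed that adaptive adversaries force memory about $\sqrt n$. From these works we take the sampled pool of experts, and the idea of asking what would happen if the best expert were sampled at a given time. Eviction in order of age appears in [17], where older experts evict younger ones.

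Several other devices are borrowed:

- Our learner uses dyadic lifetimes as in [10], clipped stakes in the spirit of [11, 12], and the inequality behind Prod [3].
- Our reduction combines first-fit packing [14], descending thresholds [1], exponential prices [4] and random candidate sets [13].
- Our main lower bound adapts the hide-and-seek method of [2, 18] to many hidden elements that share one memory.

### 1.4 Organization

Section 2 fixes notation and states the guarantee of the learner. Section 3 gives the algorithm for matroids, Section 4 constructs the learner, and Section 5 proves the lower bounds.

## 2 Preliminaries

Write $f(i\mid X)=f(X\cup i)-f(X)$, $x^+=\max\{x,0\}$, and $w(X)=\sum_{i\in X}w(i)$ for a vector $w$. Monotone functions are normalized so that $f(\emptyset)=0$. The *curvature* of such a function is the least $c\in[0,1]$ with $f(i\mid V\setminus i)\ge(1-c)f(i)$ for all $i$. We put

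$$\ell_t(i)=f_t(i\mid V\setminus i),\qquad g_t=f_t-\ell_t .$$

The function $g_t$ is normalized, monotone and submodular. The *multilinear extension* $F(x)$ of $f$ is the expected value of $f$ on a set containing each $i$ independently with probability $x_i$.

The matroid is given by an independence oracle. Within a round we allow real arithmetic and biased coins, and a queried set may be specified by its complement. Our algorithm stores only integers between rounds, and every random choice it retains is counted in its memory.

**Rounding.** Given bases $A_1,\dots,A_P$, swap rounding [5] returns a random base $S$ such that $\mathbf E f(S)\ge F(\frac1P\sum_r\mathbf 1_{A_r})$ for every submodular $f$. It does not query $f$, and it uses $O(Pk)$ words and $\operatorname{poly}(P,k)$ time. For monotone $f$ the same holds for independent sets $A_r$: first extend each to a base of the matroid restricted to $\bigcup_rA_r$.

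**Experts with abstention.** In round $t$, a learner proposes $a_t\in[N]\cup\{\bot\}$. It then gets access to a reward vector $u_t\in[-1,1]^N$, with $u_t(\bot)=0$. Throughout, $T\ge2$ and $L=\lfloor\log_2T\rfloor+1$. The following lemma is proved in Section 4.

**Lemma 2.1.** *Let $1/\eta\ge2$ and $H\ge1$ be integers. There is a learner that stores $O(L\log(NTH/\eta))$ bits, reads at most $2L$ entries of each $u_t$, and has the following guarantee. For every fixed sequence $u_1,\dots,u_T$ and every $i\in[N]$,*

$$\mathbf E\sum_t u_t(a_t)\ \ge\ \frac1{24L^2}\Big(\sum_t\big(u_t(i)-\eta|u_t(i)|\big)-9L^2HN\Big)^{+}-2Te^{-\eta H}.$$

## 3 Online monotone submodular maximization in small memory

This section proves the upper bound.

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$, let $K$ be an integer with $k\le K\le n$, and put $\Lambda=\ln(nT/\varepsilon)$. For every matroid of rank $k$ on $n$ elements, there is an algorithm with memory $O(K\varepsilon^{-2}\Lambda^5)$ such that, for all monotone submodular $f_1,\dots,f_T$,*

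$$\mathbf E\operatorname{Reg}_{1-c/e-\varepsilon}(T)=O\Big(\frac{kn}{K}\cdot\frac{\Lambda^3}{\varepsilon}\Big),$$

*where $c$ is the curvature of $\sum_tf_t$. Each round takes $\operatorname{poly}(K,\Lambda,1/\varepsilon)$ time and $O(K\varepsilon^{-2}\Lambda^4)$ value queries and words of work space.*

The algorithm does not need to know $c$. The proof uses the bound $f_t\le1$ only on singletons. In particular, it gives ratio $1-\varepsilon$ for linear rewards in $[0,1]^V$.

### 3.1 First-fit algorithm

Set

$$\eta=\frac1{\lceil5/\varepsilon\rceil},\qquad Q=\lceil\log_{1+\eta}T\rceil,\qquad D=Q/\eta,\qquad P=D+Q=(1+\eta)D,$$

$$m=192KL^2,\qquad N=\Big\lceil\frac n{2K}\Big\rceil,\qquad H=\lceil\eta^{-1}\ln(2mT)\rceil .$$

We use $Dm$ copies $\mathcal A_1,\dots,\mathcal A_{Dm}$ of the learner from Lemma 2.1. They are split into $D$ consecutive *stages* of $m$ learners each.

Fix a prime $p\in(n,2n]$, regard $V$ as a subset of $\mathbb Z_p$, and treat the other residues as loops. The experts of $\mathcal A_j$ form a random *menu*

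$$U_j=\{y_j+hz_j:0\le h<N\},$$

where $y_j\in\mathbb Z_p$ and $z_j\in\mathbb Z_p\setminus\{0\}$ are uniform and independent. Each menu is drawn once and takes $O(\log n)$ bits.

During a round, the algorithm builds independent sets $A_1,\dots,A_P$, called *bins*, and an auxiliary set $Z$. By convention $A_{P+1}=\emptyset$. At any moment of stage $s$ in round $t$, an element $i$ has an index, a price and a weight:

$$q(i)=\min\{r:i\notin\operatorname{span}(A_r)\},\qquad \pi(i)=(1+\eta)^{q(i)-s-Q},\qquad w(i)=\beta_s\,g_t(i\mid Z)+\ell_t(i).$$

Here $\beta_s=(1+1/D)^{s-D-1}$, and loops have infinite price. Note that $0\le w(i)\le f_t(i)\le1$. Also, $\pi(i)\le1$ implies $q(i)\le P$. Prices can be computed before $f_t$ is revealed.

---

**Algorithm 1** Online first-fit

1. Draw the menus and initialize the learners.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Empty all bins.
4. &emsp;**for** $j=1,\dots,Dm$ **do**
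5. &emsp;&emsp;Obtain a proposal $a_{t,j}$ from $\mathcal A_j$.
6. &emsp;&emsp;If $a_{t,j}\ne\bot$ and $\pi(a_{t,j})\le1$, *accept* it and add it to $A_{q(a_{t,j})}$.
7. &emsp;Round $x_t=\frac1P\sum_r\mathbf 1_{A_r}$ to $S_t$. Play $S_t$ and receive $f_t$.
8. &emsp;Empty all bins and set $Z=\emptyset$.
9. &emsp;**for** $j=1,\dots,Dm$ **do**
10. &emsp;&emsp;Give $\mathcal A_j$ the rewards $u_{t,j}(i)=w(i)-\pi(i)$ if $\pi(i)\le1$, and $u_{t,j}(i)=0$ otherwise.
11. &emsp;&emsp;If $a_{t,j}$ was accepted, return it to its bin, and with probability $1/P$ also add it to $Z$.

---

The second loop replays the first, so both see the same prices. Line 10 computes only the entries that the learner reads.

### 3.2 Analysis

Fix an optimal independent set $S^*$. Let $w_t^s$, $\pi_t^s$ and $Z_t^s$ be the weights, the prices and the set $Z$ at the end of stage $s$ in the second loop of round $t$. Let $\Omega_t$ and $\Pi_t$ be the total weight and total price of the accepted proposals, each evaluated just before its insertion. Thus

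$$\sum_ju_{t,j}(a_{t,j})=\Omega_t-\Pi_t. \tag{3.1}$$

The first lemma bounds the prices faced by $S^*$. It holds for arbitrary proposals.

**Lemma 3.2.** *In every round, $\sum_{s=1}^D\pi_t^s(S^*)\le(1+\eta)\Pi_t+Dk/T$.*

*Proof.* Consider the bins at the end of stage $s$. By the formula for a geometric sum, each $i\in S^*$ satisfies

$$\pi_t^s(i)=(1+\eta)^{1-s-Q}+\eta\sum_{1\le r<q(i)}(1+\eta)^{r-s-Q}.$$

The first term is at most $1/T$. If $r<q(i)$, then $i\in\operatorname{span}(A_r)$. Since $S^*$ is independent, at most $|A_r|$ of its elements lie in this span. Hence

$$\pi_t^s(S^*)\le\frac kT+\eta\sum_r|A_r|(1+\eta)^{r-s-Q}.$$

A proposal accepted in stage $s_0\le s$ at price $\pi$ contributes $\pi(1+\eta)^{-(s-s_0)}$ to the last sum. Now sum over $s$ and use $\eta\sum_{h\ge0}(1+\eta)^{-h}=1+\eta$. $\square$

The second lemma shows that the accepted proposals have large weight. Put $\rho=9L^2HN$ and $R=k\rho+k+1$.

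**Lemma 3.3.**

$$\frac1P\,\mathbf E\sum_t\Omega_t\ \ge\ \frac{1-4\eta}{D}\,\mathbf E\sum_t\sum_{s=1}^Dw_t^s(S^*)-R.$$

We first record a property of the menus.

**Claim 3.4.** *For every $j$ and every $i\in S^*$, we have $\Pr[U_j\cap S^*=\{i\}]\ge1/(8K)$.*

*Proof.* For distinct $i,i'$ we have $\Pr[i\in U_j]=N/p\ge1/(4K)$ and

$$\Pr[i'\in U_j\mid i\in U_j]=\frac{N-1}{p-1}\le\frac1{2K}.$$

Take a union bound over the fewer than $K$ elements $i'\in S^*\setminus i$. $\square$

*Proof of Lemma 3.3.* Fix a learner $j$ in stage $s$. Condition on the menus and internal randomness of learners $1,\dots,j-1$, and on their coins in Line 11, over all $T$ rounds. By induction along the chain, this determines $u_{t,j}(i)$ for all $t$ and all $i\in\mathbb Z_p$. The menu and internal randomness of $\mathcal A_j$ are independent of the conditioning, so Lemma 2.1 applies.

Let $\Gamma_j(i)=\sum_t(u_{t,j}(i)-\eta|u_{t,j}(i)|)$. The events in Claim 3.4 are disjoint for different $i$. On the event for $i$, we apply Lemma 2.1 to expert $i$. Outside these events, we apply it to any expert and drop the positive part. Since $m=8K\cdot24L^2$ and $2Te^{-\eta H}\le1/m$, we get

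$$\mathbf E\sum_tu_{t,j}(a_{t,j})\ \ge\ \frac1m\,\mathbf E\sum_{i\in S^*}(\Gamma_j(i)-\rho)^+-\frac1m. \tag{3.2}$$

For $i\in S^*$, with $w$ and $\pi$ evaluated at learner $j$,

$$u_{t,j}(i)-\eta|u_{t,j}(i)|\ \ge\ (1-\eta)w(i)-(1+\eta)\pi(i)\ \ge\ (1-\eta)w_t^s(i)-(1+\eta)\pi_t^s(i).$$

If $\pi(i)\le1$, the first inequality follows from $|w-\pi|\le w+\pi$. Otherwise its left side is zero and its right side is negative. The second inequality holds because, within a stage, weights only fall and prices only rise.

Apply $x^+\ge x/(1+\eta)^2$ in (3.2), sum over all learners, and use (3.1). This gives

$$\mathbf E\sum_t(\Omega_t-\Pi_t)\ \ge\ \frac{1-\eta}{(1+\eta)^2}\,\mathbf E\sum_{t,s}w_t^s(S^*)-\frac1{1+\eta}\,\mathbf E\sum_{t,s}\pi_t^s(S^*)-D(k\rho+1).$$

By Lemma 3.2, the subtracted price term is at most $\mathbf E\sum_t\Pi_t+Dk$, so the terms $\Pi_t$ cancel. Finally, divide by $P=(1+\eta)D$ and use $(1-\eta)/(1+\eta)^3\ge1-4\eta$. $\square$

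The third lemma converts weight into reward. It is a discrete form of the potential argument in [6, 9].

**Lemma 3.5.** *In every round,*

$$\mathbf Ef_t(S_t)\ \ge\ \frac1P\,\mathbf E\,\Omega_t+\frac1D\sum_{s=1}^D\beta_s\,\mathbf Eg_t(Z_t^s).$$

*Proof.* Condition on the proposals of round $t$. They are independent of that round's coins in Line 11. Put $\gamma_s=\mathbf Eg_t(Z_t^s)$ and $\gamma_0=0$.

An accepted proposal $i$ raises $g_t(Z)$ by $g_t(i\mid Z)/P$ in expectation, and it contributes $\ell_t(i)/P$ to $\ell_t^\top x_t$. Therefore

$$\frac1P\,\mathbf E\,\Omega_t=\sum_s\beta_s(\gamma_s-\gamma_{s-1})+\ell_t^\top x_t .$$

Since $(1+1/D)\beta_s=\beta_{s+1}$ and $\beta_{D+1}=1$, the right side of the lemma telescopes to $\gamma_D+\ell_t^\top x_t$.

Element $i$ is accepted $Px_{t,i}$ times. It therefore lies in $Z_t^D$ with probability at most $x_{t,i}$, independently of the other elements. By monotonicity, $\gamma_D\le G_t(x_t)$, where $G_t$ is the multilinear extension of $g_t$. Finally, $G_t(x_t)+\ell_t^\top x_t=F_t(x_t)\le\mathbf Ef_t(S_t)$. $\square$

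*Proof of Theorem 3.1.* Monotonicity and submodularity give

$$w_t^s(S^*)\ge\beta_s\big(g_t(S^*)-g_t(Z_t^s)\big)+\ell_t(S^*).$$

Insert this into Lemma 3.3 and apply Lemma 3.5. The terms $g_t(Z_t^s)$ are left with nonnegative coefficients and can be dropped. Moreover,

$$\frac1D\sum_s\beta_s=1-(1+1/D)^{-D}\ge1-1/e-\eta,$$

because $(1+1/D)^{D+1}\ge e$ and $D\ge1/\eta$. Since $5\eta\le\varepsilon$, we obtain

$$\mathbf E\sum_tf_t(S_t)\ \ge\ \sum_t\Big((1-\varepsilon)f_t(S^*)-\frac1e\,g_t(S^*)\Big)-R. \tag{3.3}$$

By the definition of $c$ and subadditivity, $\sum_t\ell_t(S^*)\ge(1-c)\sum_tf_t(S^*)$. Equivalently, $\sum_tg_t(S^*)\le c\sum_tf_t(S^*)$. The expected $(1-c/e-\varepsilon)$-regret is therefore at most $R$. As $H=O(\Lambda/\varepsilon)$ and $N\le n/K$, this is the stated bound.

There are $Dm=O(K\varepsilon^{-2}\Lambda^3)$ learners. Each stores $O(\Lambda^2)$ bits and reads $O(\Lambda)$ rewards per round. One reward costs $O(1)$ value queries and $O(P)$ independence queries. The proposals, the bins, the set $Z$ and the rounding need $O(Dm+Pk)$ words. $\square$

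**Remark 3.6.** Inequality (3.3) holds for every fixed independent set $S^*$ and is additive over time. Restarting with doubled horizons therefore removes the need to know $T$, at the cost of one more logarithm in the regret.

## 4 A first-order bound for experts in small memory

We now prove Lemma 2.1.

It suffices to treat rewards in $\{-1,0,1\}$. In general, replace $u_t(i)$ by its sign with probability $|u_t(i)|$ and by zero otherwise, independently for all $t$ and $i$. Only the entries that are read need to be drawn. This preserves the expectations of $u_t(i)$, $|u_t(i)|$ and $u_t(a_t)$. The general bound then follows by conditioning on the rounded rewards and applying Jensen's inequality to $x\mapsto x^+$.

For the rest of this section, the rewards are fixed and lie in $\{-1,0,1\}$. We write $z_t(i)=u_t(i)-\eta|u_t(i)|$.

### 4.1 Trackers

The learner creates one *tracker* in each round. Tracker $b$, created in round $b$, holds an expert $i_b$, a *level* $Y_b\in[0,H]$ and a *score* $W_b\ge0$. Its *term* is the interval $[b,b+\lambda(b)-1]$, where $\lambda(b)$ is the largest power of two dividing $b$. Tracker $b'$ is *younger* than tracker $b$ if $b'>b$.

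---

**Algorithm 2** The learner

1. **for** $t=1,\dots,T$ **do**
2. &emsp;Create tracker $t$ with a uniformly random $i_t\in[N]$ and $Y_t=W_t=0$.
3. &emsp;Select at most one present tracker, choosing $b$ with probability $\sigma_b/(2L)$, where $\sigma_b=e^{\eta(Y_b-H)}$. Propose its expert, or $\bot$ if none is selected.
4. &emsp;For each present $b$, let $y=Y_b+z_t(i_b)$. Add $(y-H)^+$ to $W_b$ and set $Y_b=\min\{H,y^+\}$.
5. &emsp;Simultaneously delete every tracker $b$ whose term ends in round $t$ or earlier and which satisfies one of the following: $W_b<H$, or $W_{b'}\ge W_b/2$ for some younger present tracker $b'$.

---

**Claim 4.1.** *At most $2L$ trackers are present in any round.*

*Proof.* For each value of $\lambda(b)$, at most one term contains the current round. This accounts for at most $L$ trackers. Every other present tracker passed the test in Line 5 of the previous round. At that time their scores lay in $[1,T]$, and each was more than twice the score of the next younger one. So there are at most $L$ of them. $\square$

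In particular, Line 3 is well defined. Levels and scores are multiples of $\eta$, so the bounds on memory and on entries read in Lemma 2.1 follow.

### 4.2 Analysis

The first claim says that a tracker's score reflects its expert's rewards, and that the learner collects this score.

**Claim 4.2.** *Every tracker $b$ has the following properties.*

1. *Over any interval $I$ during which it is present, its score rises by at least $\sum_{t\in I}z_t(i_b)-H$.*
2. *If it is present for $h$ rounds, the sum of $\sigma_bu_t(i_b)$ over these rounds is at least its final score minus $2he^{-\eta H}$.*

*Proof.* Consider one update. Let $Y,\sigma$ be the old values, $Y',\sigma'$ the new values, and $\Delta W$ the rise in score. We have $Y'+\Delta W\ge y=Y+z_t(i_b)$. Summing over $I$ proves the first property.

For the second, write $u=u_t(i_b)$. Since $|u|=u^2$ and $e^{x-x^2}\le1+x$ for $|x|\le1/2$,

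$$\sigma(1+\eta u)\ \ge\ e^{\eta(y-H)}\ \ge\ \sigma'+\eta\,\Delta W-2\eta e^{-\eta H}.$$

The last inequality is immediate for $y\in[0,H]$. For $y>H$ and for $-2\le y<0$, it follows from $e^x\ge1+x$. Now sum over the life of the tracker and divide by $\eta$, noting that $\sigma$ starts at its smallest possible value. $\square$

Let $\overline W_b$ denote the score of tracker $b$ when it is deleted, or after round $T$ if it is never deleted.

**Lemma 4.3.** *For every expert $i$, with $\Gamma=\sum_tz_t(i)$,*

$$\mathbf E\sum_b\overline W_b\ \ge\ \frac1{12L}\big(\Gamma-9L^2HN\big)^+ .$$

*Proof.* We first find many good times at which to sample $i$. Scan the rounds in order, closing an interval as soon as its sum of $z_t(i)$ reaches $2LH$. Suppose that $J$ intervals are closed. Each of them, and the unfinished remainder, has sum less than $2LH+1$. Hence

$$\Gamma\le3LH(J+1). \tag{4.1}$$

Cover a closed interval by consecutive terms, starting at its first round and repeatedly passing from $b$ to $b+\lambda(b)$. Truncate the last term at the end of the interval. The value of $\lambda$ at least doubles at each step, so there are at most $L$ pieces. One of them has sum at least $2H$.

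We obtain disjoint deterministic intervals $I_1<\dots<I_J$, each with sum at least $2H$. If $b_j$ denotes the first round of $I_j$, then $I_j$ lies within the term of tracker $b_j$.

For $b>b_j$, let $d_j(b)=|\{j':b_j\le b_{j'}<b\}|$. Call $j$ *blocked* if some $b>b_j$ has $\overline W_b\ge Hd_j(b)/4$. For fixed $b$, the numbers $d_j(b)$ with $b_j<b$ are distinct positive integers. So tracker $b$ blocks at most $4\overline W_b/H$ indices, and

$$\#\{\text{blocked }j\}\le\frac4H\sum_b\overline W_b. \tag{4.2}$$

Next we show that if $j$ is unblocked and $i_{b_j}=i$, then tracker $b_j$ is never deleted. By Claim 4.2, its score is at least $H$ when its term ends, and scores never fall. So it can only be deleted because of a younger tracker $b$. Let $d=d_j(b)$. At the time of deletion, tracker $b_j$ has been present throughout $I_j$, and also throughout $I_j,\dots,I_{j+d-2}$ if $d\ge2$. Its score is then at least $H\max\{1,d-1\}\ge Hd/2$. This forces $\overline W_b\ge Hd/4$, contradicting that $j$ is unblocked.

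The life of a tracker depends only on its own expert and on younger trackers. By backward induction, $\overline W_b$ is a function of $i_b,\dots,i_T$. The event that $j$ is unblocked is therefore independent of $i_{b_j}$. Trackers that are never deleted are present in round $T$, so Claim 4.1 gives

$$\frac1N\,\mathbf E\,\#\{\text{unblocked }j\}=\mathbf E\,\#\{\text{unblocked }j:\ i_{b_j}=i\}\le2L. \tag{4.3}$$

Combining (4.1)–(4.3),

$$\mathbf E\sum_b\overline W_b\ \ge\ \frac H4(J-2LN)\ \ge\ \frac H4\Big(\frac{\Gamma}{3LH}-3LN\Big).$$

The left side is also nonnegative, which proves the lemma. $\square$

*Proof of Lemma 2.1.* By Claim 4.1, the lifetimes of all trackers sum to at most $2LT$. Line 3 and the second part of Claim 4.2 give

$$\mathbf E\sum_tu_t(a_t)\ \ge\ \frac1{2L}\,\mathbf E\sum_b\overline W_b-2Te^{-\eta H}.$$

Now apply Lemma 4.3. $\square$

## 5 Lower bounds

In this section the player has unlimited computation and work space within a round, and it sees all of $f_t$. The round number and a read-only random tape are free. All our instances are random, so we may fix the tape and assume that the player is deterministic. Its set $S_t$ is then a function of $t$ and its $M$-bit state.

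**Theorem 5.1.** *For every $\alpha\in(0,1]$ there is a constant $C_\alpha$ such that the following holds whenever $n\ge C_\alpha k$. Consider monotone submodular functions with values in $\{0,1\}$, the constraint $|S|\le k$, and any player with memory $M\ge1$.*

1. *Some sequence forces expected $\alpha$-regret $\Omega_\alpha(\min\{T,kn/M\})$.*
2. *If $M\le\frac\alpha4k\ln\lfloor n/k\rfloor$, some sequence forces expected $\alpha$-regret at least $\alpha T/2$.*

### 5.1 Monotone functions

Choose disjoint blocks $V_1,\dots,V_k$ of size $\nu=\lfloor n/k\rfloor$, and let $V'$ be their union. Set $\theta=\alpha/12$ and $\delta=\theta^2/2$. Take $C_\alpha$ large enough that $\nu\ge1/\delta$ and $\ln\nu\ge4/\alpha$.

A *planted set* $B\subseteq V'$ defines an input made of independent *phases* of $k$ rounds. In each phase, draw independent bits $(X_i)_{i\in V'}$, with mean $1/2$ for $i\in B$ and mean $\delta$ otherwise. Present the blocks in uniformly random order. The round of block $V_j$ has the reward function

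$$f(S)=\mathbf 1[X_i=1\text{ for some }i\in S\cap V_j].$$

Let $\mu_B$ be the joint law of the player's states at the ends of the first $r$ phases. The next lemma shows that the player hardly notices one extra planted element.

**Lemma 5.2.** *For every $B\subseteq V'$,*

$$\frac1{k\nu}\sum_{i\in V'}d_{\mathrm{TV}}(\mu_B,\mu_{B\cup i})\le\sqrt{\frac{rM}{\delta k\nu}} .$$

*Proof.* Fix a phase and the state at its start. Let $\Sigma$ be the state at its end when $B$ is planted. For $i\notin B$, let $a$ and $b$ be the laws of $\Sigma$ given $X_i=1$ and $X_i=0$. The law of the final state is $\bar a=\delta a+(1-\delta)b$ under $B$, and $(a+b)/2$ under $B\cup i$. Bounding KL divergence by $\chi^2$ divergence,

$$D_{\mathrm{KL}}\Big(\bar a,\frac{a+b}2\Big)\le\frac12\sum_x\frac{(a_x-b_x)^2}{a_x+b_x}\le\|\sqrt a-\sqrt b\|_2^2 .$$

Any two laws satisfy $\|\sqrt a-\sqrt{\bar a}\|_2^2\le D_{\mathrm{KL}}(a,\bar a)$. By the triangle inequality, the right side above is at most

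$$2D_{\mathrm{KL}}(a,\bar a)+2D_{\mathrm{KL}}(b,\bar a)\le\frac2\delta\,I(X_i;\Sigma).$$

The bits are independent, so $\sum_iI(X_i;\Sigma)\le I(X;\Sigma)\le M$. The states at the ends of phases form a Markov chain, and the chain rule gives

$$\sum_{i\in V'}D_{\mathrm{KL}}(\mu_B,\mu_{B\cup i})\le 2rM/\delta .$$

Pinsker's and Jensen's inequalities finish the proof. $\square$

*Proof of Theorem 5.1.* Let $B$ contain one uniformly random element of each block, chosen independently.

**Part 1.** Use the input planted at $B$ for

$$T'=\min\{T,\lceil\theta^4k^2\nu/(8M)\rceil\}$$

rounds, and the zero function afterwards. With $r=\lfloor(T'-1)/k\rfloor$, the bound in Lemma 5.2 is at most $\theta/2$.

Fix a round $t\le T'$ at whose start at least $\theta k$ blocks of the current phase remain. Let $V_J$ be the block of this round. Given the past, it is uniform among the remaining blocks, so

$$\mathbf E|S_t\cap V_J|\le1/\theta .$$

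Let $i^*$ be the element of $B\cap V_J$, and let $i$ be a fresh uniform element of $V_J$. Then $i$ is uniform in $V'$ and independent of $B$.

Write $\Pr'$ for the experiment with the same $B$, $i$ and block orders, but with $B\cup i$ planted from the first round on. The earlier rounds of the current phase involve other blocks. So, given $(B,J,i)$, the set $S_t$ arises from the state at the start of the phase by the same random map in both experiments. By Lemma 5.2, the two laws of $(S_t,i^*,i)$ are within $\theta/2$ in total variation.

Under $\Pr'$, the elements $i^*$ and $i$ play symmetric roles. Therefore

$$\Pr[i^*\in S_t]\le{\Pr}'[i^*\in S_t]+\frac\theta2={\Pr}'[i\in S_t]+\frac\theta2\le\Pr[i\in S_t]+\theta\le\frac1{\theta\nu}+\theta .$$

Each other element of $S_t\cap V_J$ has bit $1$ with probability $\delta$. Hence

$$\mathbf Ef_t(S_t)\le\theta+\frac{1/\nu+\delta}{\theta}\le2\theta.$$

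The rounds not covered by this bound come at the ends of phases, and there are at most $\theta T'$ of them. So the player earns at most $3\theta T'=\alpha T'/4$ in expectation, while $B$ earns at least $T'/2$. The expected $\alpha$-regret is at least $\alpha T'/4$. Since $k^2\nu\ge kn/2$, this proves Part 1.

**Part 2.** Let $f_t(S)=\mathbf 1[i_t\in S]$, where the $i_t$ are independent uniform elements of $B$. Then $B$ earns $T$. Every fixed feasible set $S$ satisfies

$$\mathbf E\,\nu^{|S\cap B|}\le\prod_j(1+|S\cap V_j|)\le e^k .$$

The set $S_t$ takes at most $2^M$ values, so $\mathbf E\,\nu^{|S_t\cap B|}\le2^Me^k$. By Jensen's inequality,

$$\mathbf Ef_t(S_t)=\frac{\mathbf E|S_t\cap B|}k\le\frac{M+k}{k\ln\nu}\le\frac\alpha2 . \qquad\square$$

### 5.2 Nonmonotone functions

In the unconstrained problem, a uniformly random set achieves the ratio $1/4$ with no memory [23]. Improving on this by a constant already takes linear memory.

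**Proposition 5.3.** *Let $n$ be even and $\mathcal C=2^V$. For every player with memory $M$, there are $\{0,1\}$-valued submodular functions on which a fixed set earns $T$, while the player's expected reward is at most*

$$\Big(\frac14+\frac32\sqrt{\frac{M+1}n}\Big)T.$$

*Proof.* Split $V$ into pairs, and let $B$ contain one uniformly random element of each pair, independently. In round $t$, draw $i_t\in B$ and $j_t\notin B$ uniformly and independently. Let $f_t(S)=\mathbf 1[i_t\in S,\ j_t\notin S]$. This is a directed cut function, and $f_t(B)=1$.

For a fixed set $S$, let $\frac12+\Delta_S$ be the fraction of elements on which $S$ and $B$ agree. By the AM–GM inequality,

$$\mathbf E[f_t(S)\mid B]\le\big(\tfrac12+\Delta_S\big)^2\le\tfrac14+\tfrac32\Delta_S^+.$$

The variable $n\Delta_S$ is a sum of at most $n/2$ independent uniform signs. Since $S_t$ takes at most $2^M$ values, the maximal inequality for subgaussian variables gives $\mathbf E\Delta_{S_t}^+\le\sqrt{(M+1)/n}$. $\square$
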